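# How Much Data Makes an Ambiguity Set Subadditive? Sharp Thresholds for Chance Constrained Vehicle Routing with I.I.D. Demand Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounded capacity inequalities are valid for the distributionally robust chance constrained vehicle routing problem when the worst-case value-at-risk is subadditive. Data-driven ambiguity sets do not guarantee this property. We determine how many samples they need to acquire it when the true value-at-risk is strictly subadditive. The $n$ demands have arbitrary means and bounded i.i.d. noise with a bounded density, and the maximal route size $k$ tends to infinity. For the empirical distribution, subadditivity has a sharp threshold of order $k^{3/2}\log(en/k)$, although any sample size of larger order than $k\log(en/k)$ estimates the values-at-risk of all routes consistently. A Wasserstein ball of radius $\theta\to0$ with $\theta k\to\infty$ lowers the threshold to order $k\log(en/k)/\sqrt\theta$. We find both leading constants.

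**Keywords:** vehicle routing, distributionally robust optimization, value-at-risk, sample complexity.

## 1 Introduction

Branch-and-cut algorithms for the capacitated vehicle routing problem (CVRP) rely on rounded capacity inequalities (RCIs), which bound the number of vehicles that must enter a customer set. Ghosal and Wiesemann (2020) extend these inequalities to distributionally robust chance constraints by replacing the demand of a set with its worst-case value-at-risk. They prove that the resulting formulation is exact under a subadditivity condition, and that moment ambiguity sets meet this condition. They set data-driven ambiguity sets aside, because these shrink to a single distribution whose value-at-risk need not be subadditive.

This objection does not apply when the true value-at-risk is subadditive, as it is for i.i.d. symmetric log-concave noise (Proschan, 1965; Ibragimov, 2009). In that case, a violation should reflect a shortage of data. We ask how much data removes all violations, and whether the answer depends on the ambiguity set.

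To our knowledge, this question has not been studied. The closest work is by Daníelsson et al. (2013) and Aichele et al. (2025), who show by simulation that empirical values-at-risk can violate subadditivity when the true ones satisfy it. In vehicle routing, Dinh et al. (2018) derive other capacity bounds for chance constraints, and Ghosal et al. (2024) characterize when a CVRP under uncertainty is amenable to branch-and-cut. Luedtke and Ahmed (2008) bound the sample size needed to approximate a chance constraint over a finite decision set, which is logarithmic in the size of that set.

Since $n$ customers have $2^n$ subsets, one might expect a sample size of order $n$ to be decisive here as well. We show that for the empirical distribution the correct order is $n^{3/2}$. The extra factor arises when a small customer set joins a large one, because only a few samples determine how the empirical quantile moves. A Wasserstein ball averages this movement over more samples.

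Our contributions, which hold asymptotically under the noise assumptions of Section 2, are as follows.

1. We locate the sharp sample size threshold for subadditivity of the empirical value-at-risk. The result carries over to Kullback-Leibler balls of fixed radius.
2. We locate the sharp threshold for Wasserstein balls whose radius vanishes more slowly than $1/k$, and we find the order of the threshold for every vanishing radius.
3. We show that above the threshold, the two-index vehicle flow formulation is exact for all instances whose mean demands limit the routes to $k$ customers. For the empirical distribution, we construct instances where it fails below the threshold.

Section 2 describes the model, and Section 3 states the main theorem. Sections 4 and 5 treat the two regimes, and Section 6 concludes. All proofs appear in the electronic companion.

**Notation.** Logarithms are natural, and $[x]_+=\max\{x,0\}$. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. The symbols $\Pr$ and $\mathbb E$ refer to the true distribution, and $\varphi$ is the standard normal density. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

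## 2 Capacitated Vehicle Routing with Data-Driven Ambiguity Sets

A depot serves the customers $V_C=\{1,\dots,n\}$ with $m$ vehicles of capacity $Q$. For an ambiguity set $\mathcal P$ and a risk threshold $\epsilon$, let
$$\mathrm{WC}(S)=\sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-VaR}_{1-\epsilon}\Big[\sum_{i\in S}q_i\Big].$$
Problem RVRP($\mathcal P$) asks for a cheapest partition of $V_C$ into $m$ routes $R$ with $\mathrm{WC}(R)\le Q$. The formulation 2VF($\mathcal P$) selects arcs so that each customer is entered and left once and the depot $m$ times. Its RCIs require that at least
$$d_{\mathcal P}(S)=\max\{\lceil \mathrm{WC}(S)/Q\rceil,1\}$$
arcs enter each nonempty $S\subseteq V_C$.

The true demands are $q_i=\mu_i+\xi_i$, where the $\xi_i$ are i.i.d. Their law and the threshold $\epsilon\in(0,1/2)$ do not depend on $n$. We write $\Sigma_j=\xi_1+\dots+\xi_j$ and make two assumptions throughout.

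**(A1)** The noise has mean zero, variance one and a bounded density. Moreover, $|\xi_i|\le B\le\mu_i$ for a constant $B$.

**(A2)** For every $j$, exactly one $v_j$ satisfies $\Pr[\Sigma_j>v_j]=\epsilon$. These quantiles satisfy $v_{i+j}<v_i+v_j$ for all $i,j\ge1$.

**Remark 1.** Given (A1), assumption (A2) holds for every symmetric log-concave density, such as a uniform or a symmetrically truncated normal one. Indeed, $\Sigma_j$ then has a density $f_j$ that is positive and continuous inside its support, so $v_j>0$ is unique. Proschan (1965) shows that for $c>0$, the probability $\Pr[\sum_i w_i\xi_i>c]$ is Schur-convex in the weights $w$ on the simplex. For $c=v_j/j$, the function $\tau\mapsto\Pr[\Sigma_j+\tau\xi_{j+1}>(j+\tau)c]$ is therefore non-increasing on $[0,1]$. Its derivative at zero is $-cf_j(v_j)<0$. Hence $v_j/j$ is strictly decreasing, which implies (A2).

We observe $N$ independent demand vectors. The ambiguity set $\mathcal P$ consists of all distributions on $\mathbb R^n_+$ within type-1 Wasserstein distance $\theta\ge0$ of the empirical distribution, under the Euclidean norm. The choice $\theta=0$ gives the sample average approximation.

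The safety margin $\rho(S)=\mathrm{WC}(S)-\sum_{i\in S}\mu_i$ depends only on the observed noise. We study the following property.

**(S$_k$)** All disjoint nonempty sets $R_1,\dots,R_r\subseteq V_C$ with at most $k$ customers each satisfy
$$\rho(R_1\cup\dots\cup R_r)\le\rho(R_1)+\dots+\rho(R_r).$$

Since WC is monotone, (S$_n$) implies that $d_{\mathcal P}$ is subadditive for all means and capacities. This is condition (S) of Ghosal and Wiesemann (2020).

## 3 The Sample Size Threshold for Subadditivity

Let $z$ be the $(1-\epsilon)$-quantile of the standard normal distribution, and set $\kappa=\varphi(z)$. The noise enters the threshold through the constants $I=\inf_j I_j$ and $J=\inf_j J_j$, where
$$I_j=\Big(\sqrt{\mathbb E[v_j-\Sigma_j]_+}-\sqrt{\mathbb E[\Sigma_j-v_j]_+}\Big)^2,\qquad J_j=-\log\min_{\lambda\ge0}\mathbb E\,e^{\lambda(\Sigma_j-v_j)}.$$
Both constants are positive by Lemma 1. The problem size enters through
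$$H=\max_{s\le k}\ \log\binom ns\asymp k\log\frac{en}k,\qquad G=\max_{s\le k}\ \sqrt s\,\log\binom ns\asymp k^{3/2}\log\frac{en}k.$$
With $\Gamma(x)=x-1+e^{-x}$, we define
$$N_{\mathrm E}=\frac G{\kappa I},\qquad N_{\mathrm W}=\frac H{2\sqrt{\theta\kappa\Gamma(J)}},\qquad N^\star=\min\{N_{\mathrm E},N_{\mathrm W}\},$$
where $N_{\mathrm W}=\infty$ if $\theta=0$. For $\theta>0$, we have $N_{\mathrm E}/N_{\mathrm W}\asymp\sqrt{\theta k}$.

All asymptotic statements refer to the following regime, and $\delta\in(0,1)$ is an arbitrary constant.

**(A3)** As $n\to\infty$, we have $k\le n$, $k\to\infty$, $N\to\infty$ and $\theta\to0$.

**Theorem 1.** *Assume* (A1)–(A3).

*(i) If $N\ge(1+\delta)N^\star$, then* (S$_k$) *holds w.h.p.*

*(ii) If $N\le(1-\delta)N^\star$ and either $\theta k\to0$ or $\theta k\to\infty$, then* (S$_k$) *fails w.h.p.*

*(iii) If $N=o(N^\star)$, then* (S$_k$) *fails w.h.p.*

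For comparison, Lemma 3 shows that $N/H\to\infty$ already gives $\rho(S)=(1+o(1))v_{|S|}$ simultaneously for all $|S|\le k$. Thus there is a range of sample sizes in which every safety margin is accurate and subadditivity still fails.

**Corollary 1.** *Assume* (A1)–(A3). *Call an instance $k$-limited if every set of $k+1$ customers has total mean demand at least $Q$.*

*(i) If $N\ge(1+\delta)N^\star$, then w.h.p.* RVRP($\mathcal P$) *and* 2VF($\mathcal P$) *have the same feasible route sets, simultaneously for all $k$-limited instances.*

*(ii) If $\theta k\to0$ and $N\le(1-\delta)N^\star$, then there are $k$-limited instances, chosen before the data are drawn, for which w.h.p. an RCI cuts off a route set that is feasible in* RVRP($\mathcal P$).

Every instance is $n$-limited, so part (i) with $k=n$ covers all instances.

## 4 Empirical and ϕ-Divergence Ambiguity Sets

Suppose that $\theta=0$, and add a set $T$ of $j$ customers to a much larger set $S$ of $s$ customers. The total noise of $S$ spreads over a range of order $\sqrt s$, whereas $T$ shifts each sample by a bounded amount. Only on the order of $N/\sqrt s$ samples are close enough to the quantile to affect it.

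Subadditivity fails if, after we add the noise of $T$ and subtract $\rho(T)$, more of these samples cross the quantile upwards than downwards. This has probability roughly $\exp(-\kappa I_jN/\sqrt s)$, and there are about $\binom ns$ choices of $S$. The next two results show that this count predicts the threshold exactly.

**Proposition 1.** *Assume* (A1)–(A3). *If $N\ge(1+\delta)N_{\mathrm E}$, then* (S$_k$) *holds w.h.p.*

**Proposition 2.** *Assume* (A1)–(A3), *$\theta k\to0$ and $N\le(1-\delta)N_{\mathrm E}$. There are a constant $j$ and deterministic sequences $a',b'>0$ and $s\le k$, with $s\to\infty$, such that the following holds w.h.p. The set $T$ of the last $j$ customers and some disjoint set $S$ of size $s$ satisfy*
$$\rho(S)\le a',\qquad\rho(T)\le b',\qquad\rho(S\cup T)>a'+b'.$$

**Example 1.** For $k=n$, Stirling's formula gives $G=(0.523\ldots+o(1))\,n^{3/2}$. For uniform noise, $I\le I_1=\sqrt3(1-2\epsilon)^2$. If $\epsilon=0.2$, then $N_{\mathrm E}\ge2.99\,n^{3/2}$ for large $n$. The empirical value-at-risk built from $2.9\,n^{3/2}$ samples therefore violates subadditivity w.h.p.

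**Remark 2.** A worst-case chance constraint over a ϕ-divergence ball is an ordinary chance constraint under the center of the ball, with a reduced threshold $\epsilon'$ (Hu and Hong, 2013; Jiang and Guan, 2016). For a ball of fixed radius around the empirical distribution, Theorem 1 thus applies with $\theta=0$, provided that $\epsilon'>0$ and (A2) holds at $\epsilon'$. This covers all Kullback-Leibler balls of fixed radius under the noise of Remark 1. Such balls affect only the constant in the threshold.

## 5 Wasserstein Ambiguity Sets

A worst-case distribution in a Wasserstein ball moves the samples just above the empirical quantile. The transportation budget typically reaches on the order of $N\sqrt\theta$ samples. When $T$ joins $S$, the worst-case value-at-risk changes by the average noise of $T$ over these samples. If $\theta k\to\infty$, they greatly outnumber the $N/\sqrt k$ samples that mattered in Section 4.

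**Proposition 3.** *Assume* (A1)–(A3). *If $N\ge(1+\delta)N_{\mathrm W}$, then* (S$_k$) *holds w.h.p.*

**Proposition 4.** *Assume* (A1)–(A3). *If $\theta k\to\infty$ and $N\le(1-\delta)N_{\mathrm W}$, then* (S$_k$) *fails w.h.p.*

The most likely violation combines two deviations: unusually few samples are moved, and the noise of $T$ is unusually large on them. Balancing their probabilities produces the function $\Gamma$.

For a given sample size, we obtain a critical radius.

**Corollary 2.** *Assume* (A1)–(A3), *$N/H\to\infty$ and $N=o(N_{\mathrm E})$. Let*
$$\theta^\star=\frac1{4\kappa\Gamma(J)}\Big(\frac HN\Big)^2.$$
*Then* (S$_k$) *holds w.h.p. if $\theta\ge(1+\delta)\theta^\star$, and it fails w.h.p. if $\theta\le(1-\delta)\theta^\star$.*

**Example 1** (cont'd)**.** With $N=n^{5/4}$ samples, the empirical distribution and any Kullback-Leibler ball of fixed radius violate (S$_n$) w.h.p. A Wasserstein ball whose radius is a suitable multiple of $n^{-1/2}$ satisfies it w.h.p. By Lemma 3, this ball changes every safety margin only by a factor $1+o(1)$.

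## 6 Conclusions

Under our noise assumptions, subadditivity requires more data than consistent estimation. Wasserstein balls reduce the order of this requirement, whereas Kullback-Leibler balls of fixed radius do not.

The results leave three points open. First, when $\theta k$ tends to a positive constant, we have determined the order of the threshold but not its leading constant. Second, Corollary 1(ii) uses specially chosen means, and the route set that is cut off need not be optimal. Particular instances may thus be solved correctly with less data. Third, we do not know how dependence between the customers changes the exponent $3/2$.

---

# Electronic Companion

## EC.1 Auxiliary Results

Positive constants $c,C$ may depend on the noise law, on $\epsilon$ and on parameters that are fixed as $n\to\infty$. To prove that an event holds w.h.p., we may pass to subsequences.

We use the elementary bounds
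$$\sqrt{k/3}\,H\le G\le\sqrt k\,H,\qquad\log n=o(H),\qquad\sum_{i\le x}\binom ni\le(en/x)^x\quad(0<x\le n).$$
Consequently, $e^{O(H)}$ sets have size at most $Lk$ for fixed $L$. For $\eta\le1$, at most $e^{C\eta\log(e/\eta)H}$ sets have size at most $\eta k$, where $C$ is absolute.

**Lemma 1.**

*(a) The density $f_j$ of $\Sigma_j$ satisfies $\sup_x|\sqrt jf_j(x)-\varphi(x/\sqrt j)|\to0$ and $f_j\le C/\sqrt j$.*

*(b) We have $v_j/\sqrt j\to z$ and $c_0\sqrt j\le v_j\le C\sqrt j$ for some $c_0>0$.*

*(c) We have $I_j\ge c\sqrt j$. The minimizer $\lambda_j$ in the definition of $J_j$ satisfies $0<\lambda_j\le C/\sqrt j$. Moreover, $I$ is attained, and $I,J>0$.*

**Proof of Lemma 1.** Part (a) is the local limit theorem for bounded densities (Petrov, 1975, Chapter VII).

The central limit theorem gives $v_j/\sqrt j\to z>0$. By (A2), $iv_j\ge v_{ij}>0$ for large $i$. Thus every $v_j$ is positive, which proves (b).

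The two expectations in $I_j$ are $O(\sqrt j)$ and differ by $v_j$, so $I_j\ge c\sqrt j$. Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\xi_1}$. Since $0<v_j/j<\operatorname{ess\,sup}\xi_1$, the equation $\Lambda'(\lambda_j)=v_j/j$ has a positive solution, and $J_j>0$. As $\Lambda'(0)=0$ and $\Lambda''(0)=1$, we obtain $\lambda_j\sqrt j\to z$ and $J_j\to z^2/2$. □

For $\boldsymbol x\in\mathbb R^N$, let $F_{\boldsymbol x}(r)$ be the fraction of entries that exceed $r$, and set $W(\boldsymbol x,0)=\min\{r:F_{\boldsymbol x}(r)\le\epsilon\}$. Let $K=\lceil\epsilon N\rceil$. We give weight $\omega_\ell=1$ to the $K-1$ largest entries, weight $\epsilon N-K+1$ to the next one and weight zero to the rest, breaking ties by index. For $\vartheta>0$, let $W(\boldsymbol x,\vartheta)$ be the unique solution $W$ of
$$\int_{-\infty}^W[\epsilon-F_{\boldsymbol x}(r)]_+\,\mathrm dr=\frac1N\sum_\ell\omega_\ell[W-x_\ell]_+=\vartheta.\tag{1}$$
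The first equality is an identity. We call sample $\ell$ *active* if $\omega_\ell>0$ and $x_\ell<W$.

Write $X_S=\sum_{i\in S}\xi_i$, and let $\boldsymbol X_S\in\mathbb R^N$ collect its observed values. Chen et al. (2024) prove the following for $\theta>0$; see also Xie (2021). The worst-case probability of a closed set over the Wasserstein ball is at most $\epsilon$ if and only if the $\epsilon N$ smallest distances from the samples to that set, the last counted fractionally, sum to at least $\theta N$.

We apply this to the halfspaces $\{\sum_{i\in S}q_i\ge r\}$. Projecting a sample onto such a halfspace only increases its coordinates, so the restriction to $\mathbb R^n_+$ is immaterial. Taking the infimum over $r$ gives
$$\rho(S)=W\big(\boldsymbol X_S,\theta\sqrt{|S|}\big).$$
For $\theta=0$, this formula holds by definition.

**Lemma 2.**

*(a) If $F_{\boldsymbol x}(a)>\epsilon$, then $W(\boldsymbol x,\vartheta)>a$. If $F_{\boldsymbol x}(a)\le\epsilon-\gamma$ with $\gamma>0$, then $W(\boldsymbol x,\vartheta)\le a+\vartheta/\gamma$.*

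*(b) The function $W(\boldsymbol x,\cdot)$ is non-decreasing and concave on $[0,\infty)$.*

*(c) For $\vartheta>0$, we have $W(\boldsymbol x+\boldsymbol y,\vartheta)-W(\boldsymbol x,\vartheta)=\int_0^1\bar y(\tau)\,\mathrm d\tau$. Here $\bar y(\tau)$ is the $\omega$-weighted average of $y_\ell$ over the active samples of $\boldsymbol x+\tau\boldsymbol y$.*

**Proof of Lemma 2.** Part (a) follows from the integral in (1). This integral is convex in $W$, so its inverse is concave and increasing on $(0,\infty)$. The inverse is also at least $W(\boldsymbol x,0)$, which proves (b).

The function $W(\cdot,\vartheta)$ is monotone and commutes with adding constants, so it is continuous. By (1), $\tau\mapsto W(\boldsymbol x+\tau\boldsymbol y,\vartheta)$ agrees at each point with one of finitely many affine functions. It is thus piecewise affine, and the weights and active samples change only finitely often. Differentiating the sum in (1) gives (c). □

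**Lemma 3** (Consistency)**.** *Let $N/H\to\infty$, and fix $L\ge1$. Then w.h.p. $W(\boldsymbol X_U,\vartheta)=(1+o(1))v_{|U|}$ uniformly over $1\le|U|\le Lk$ and $0\le\vartheta\le\theta\sqrt{|U|}$.*

**Proof of Lemma 3.** Fix $\eta\in(0,1)$. By (A2) and the central limit theorem, there is $\gamma>0$ such that for all $j$,
$$\Pr[\Sigma_j>(1-\eta)v_j]\ge\epsilon+2\gamma,\qquad\Pr[\Sigma_j>(1+\eta)v_j]\le\epsilon-2\gamma.$$
By Hoeffding's inequality, each corresponding empirical frequency errs by more than $\gamma$ with probability at most $2e^{-2\gamma^2N}$. We take a union bound over $e^{O(H)}$ sets and apply Lemma 2(a). The claim follows since $\theta\to0$ and $\eta$ is arbitrary. □

The next lemma reduces (S$_k$) to pairs of sets of very different sizes.

**Lemma 4.** *Let $N/H\to\infty$, and fix $\beta,\eta\in(0,1/2)$. Suppose that w.h.p.*
$$W(\boldsymbol X_S+\boldsymbol X_T,\theta\sqrt s)\le W(\boldsymbol X_S,\theta\sqrt s)+(1-\beta)v_t\tag{2}$$
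*for all disjoint $S,T$ with $s=|S|\le k$ and $1\le t=|T|\le\eta s$. Then* (S$_k$) *holds w.h.p.*

**Proof of Lemma 4.** We first bound $\rho$ on large sets. Let $x_U=c_0|U|/(4\sqrt k)$. Hoeffding's inequality gives $\Pr[X_U>x_U]\le e^{-c|U|/k}$. A union bound over subsets of the samples yields
$$\Pr\big[F_{\boldsymbol X_U}(x_U)>\epsilon/2\big]\le2^Ne^{-c_1N|U|/k}$$
for some $c_1>0$. Set $L=\max\{2,2/c_1\}$. For $|U|=i>Lk$, the bound is at most $e^{-c_1Ni/(2k)}$, and there are at most $(en/k)^i\le e^{CHi/k}$ such sets. By Lemma 2(a), w.h.p.
$$\rho(U)\le x_U+2\theta\sqrt{|U|}/\epsilon\le2x_U\qquad\text{whenever }|U|>Lk.\tag{3}$$

Assume (2), (3) and the conclusion of Lemma 3. We prove (S$_k$) for large $n$ by induction on the number $r\ge2$ of sets. Let $S$ be a largest $R_i$, let $T$ be the union of the others, and put $U=S\cup T$.

*Case 1: $t\le\eta s$.* Lemmas 2(b) and 3 give
$$\rho(U)-W(\boldsymbol X_U,\theta\sqrt s)\le\frac t{s+t}\big(\rho(U)-W(\boldsymbol X_U,0)\big)=o(\sqrt t).$$
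Together with (2) and $\rho(T)=(1+o(1))v_t$, this yields $\rho(U)\le\rho(S)+\rho(T)$. We then apply the induction hypothesis to $T$.

*Case 2: $t>\eta s$ and $|U|\le Lk$.* The family splits into two groups whose total sizes $s',t'$ have ratio in $[\eta,1/\eta]$. If $s\ge|U|/3$, we take $S$ and $T$. Otherwise, we collect sets until their total size first reaches $|U|/3$.

Over all such pairs $(s',t')$, the ratio $v_{s'+t'}/(v_{s'}+v_{t'})$ is at most $1-c$. Indeed, each ratio is below one by (A2), and the upper limit as $s'+t'\to\infty$ is below one by Lemma 1(b). Hence $v_{|U|}\le(1-c)\sum_iv_{|R_i|}$, and Lemma 3 gives the claim.

*Case 3: $|U|>Lk$.* Lemma 3 gives $\rho(R_i)\ge c_0\sqrt{|R_i|}/2\ge c_0|R_i|/(2\sqrt k)$. Thus $\sum_i\rho(R_i)\ge2x_U\ge\rho(U)$ by (3). □

To verify (2), we need estimates for a single sample. Let $X,Y$ be independent and distributed as $\Sigma_s,\Sigma_t$. We write
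$$Z=X+\tau Y,\qquad b=(1-2\beta)v_t,\qquad\mathcal I=[(z-\beta)\sqrt s,\ (z+\beta)\sqrt s].$$

**Lemma 5.** *For every $\zeta\in(0,1)$, there are $\beta,\eta\in(0,1/2)$ and $c>0$ such that the following holds for all $1\le t\le\eta s$, $x\in\mathcal I$ and $\tau\in[0,1]$.*

*(a) $\Pr[Z>(z-\beta)\sqrt s]\ge\epsilon+c$ and $\Pr[Z>(z+\beta/2)\sqrt s]\le\epsilon-c$.*

*(b) The probabilities $p_+=\Pr[X\le x<X+Y-b]$ and $p_-=\Pr[X+Y-b\le x<X]$ satisfy*
$$\sqrt{p_-}-\sqrt{p_+}\ge\big((1-\zeta)\kappa I/\sqrt s\big)^{1/2}.$$

*(c) The density of $Z$ at $x$ is at least $(1-\zeta)\kappa/\sqrt s$, and $\mathbb E[e^{\lambda_t(Y-b)}\mid Z=x]\le e^{-(1-\zeta)J}$.*

**Proof of Lemma 5.** Fix $\beta$ and let $\eta\to0$. All error terms below are uniform in $s,t,x,\tau$. We have $s\ge1/\eta\to\infty$ and $(|Y|+b)/\sqrt s\to0$ in probability, so (a) follows from the central limit theorem.

By Lemma 1(a), the random variable
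$$\sup\big\{|\sqrt sf_s(x-y)-\varphi(x/\sqrt s)|:\ x\in\mathbb R,\ |y|\le|Y|+b\big\}$$
is bounded and tends to zero in probability, hence in $L^2$. The variables $(Y-b)/\sqrt t$ and $e^{\lambda_t(Y-b)}$ have bounded second moments, the latter by Hoeffding's lemma and Lemma 1(c). Conditioning on $Y$ and using the Cauchy-Schwarz inequality, we obtain
$$\sqrt s\,p_\pm=\varphi(x/\sqrt s)\,\mathbb E[\pm(Y-b)]_++o(\sqrt t),$$
$$\sqrt s\,\mathbb E\big[e^{\lambda(Y-b)}f_s(x-\tau Y)\big]=\varphi(x/\sqrt s)\,\mathbb Ee^{\lambda(Y-b)}+o(1),\qquad\lambda\in\{0,\lambda_t\}.$$
Replacing $x/\sqrt s$ with $z$ and $b$ with $v_t$ changes the right-hand sides by $O(\beta\sqrt t)$ and $O(\beta)$, respectively. Since $I_t\ge\max\{I,c\sqrt t\}$ and $J_t\ge J$, parts (b) and (c) follow if we choose first $\beta$ and then $\eta$ small enough. □

Lemma 5 remains valid if $\eta$ is decreased. Let $\boldsymbol Z$ consist of $N$ independent copies of $Z$. Part (a), Hoeffding's inequality and Lemma 2(a) show that for large $n$,
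$$\Pr\big[W(\boldsymbol Z,0)\in\mathcal I\ \text{ and }\ W(\boldsymbol Z,\theta\sqrt s)\in\mathcal I\big]\ge1-2e^{-cN}.\tag{4}$$

## EC.2 Proofs of the Upper Bounds

**Proof of Proposition 1.** We have $N/H\to\infty$. Choose $\zeta$ with $(1-\zeta)(1+\delta)\ge1+\delta/2$, and take $\beta,\eta$ from Lemma 5. Fix $S,T$ as in Lemma 4, and write $\boldsymbol X=\boldsymbol X_S$ and $\boldsymbol Y=\boldsymbol X_T$.

For $x\in\mathcal I$, the quantity $N(F_{\boldsymbol X+\boldsymbol Y}(x+b)-F_{\boldsymbol X}(x))$ is a sum of $N$ independent variables that equal $\pm1$ with probabilities $p_\pm$ and are zero otherwise. The Chernoff bound gives
$$\Pr\big[F_{\boldsymbol X+\boldsymbol Y}(x+b)>F_{\boldsymbol X}(x)\big]\le\big(1-(\sqrt{p_-}-\sqrt{p_+})^2\big)^N\le e^{-(1+\delta/2)G/\sqrt s}.\tag{5}$$

Cover $\mathcal I$ by a grid of $O(\sqrt n)$ points that contains both endpoints and has mesh at most $\beta v_t$. There are at most $e^{G/\sqrt s}$ sets $S$ of size $s$, and $G/\sqrt s\ge H/2$. For small $\eta$, there are at most $e^{\delta H/8}$ sets $T$. Hence w.h.p. the event in (5) occurs for no pair $S,T$ and no grid point.

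Given $r\in\mathcal I$, let $x$ be the smallest grid point with $x\ge r$. Then
$$F_{\boldsymbol X+\boldsymbol Y}\big(r+(1-\beta)v_t\big)\le F_{\boldsymbol X+\boldsymbol Y}(x+b)\le F_{\boldsymbol X}(x)\le F_{\boldsymbol X}(r).$$
By (4) with $\tau=0$, w.h.p. $\mathcal I$ contains $[W(\boldsymbol X,0),W(\boldsymbol X,\theta\sqrt s)]$ for every such $S$. If $\theta=0$, the choice $r=W(\boldsymbol X,0)$ gives (2). If $\theta>0$, we integrate over this interval and obtain (2) from (1). Lemma 4 completes the proof. □

**Proof of Proposition 3.** Again $N/H\to\infty$. By Proposition 1, we may assume $N\le(1+\delta)N_{\mathrm E}$, so that $\log N=o(H)$. For a small $\zeta>0$, take $\beta,\eta$ from Lemma 5 and set
$$J'=(1-\zeta)J,\qquad A=(1-\zeta)^2\kappa\theta N^2.$$
Fix $S,T$ as in Lemma 4 and $\tau\in[0,1]$. Let $\boldsymbol Z=\boldsymbol X_S+\tau\boldsymbol X_T$ and $W=W(\boldsymbol Z,\theta\sqrt s)$. Let $M\ge1$ be the number of active samples, and let $\bar y(\tau)$ be the weighted average of $\boldsymbol X_T$ over them. Denote the event in (4) by $\mathcal G$.

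*Step 1: the average given the active samples.* Given $\boldsymbol Z$, the entries of $\boldsymbol X_T$ are independent. On $\mathcal G$, every active entry of $\boldsymbol Z$ lies in $\mathcal I$. Markov's inequality and Lemma 5(c), with Jensen's inequality for the fractional weight, give
$$\Pr[\bar y(\tau)\ge b\mid\boldsymbol Z]\le e^{-J'(M-1)}\qquad\text{on }\mathcal G.\tag{6}$$

*Step 2: the number of active samples.* Let $Z_{(1)}>\dots>Z_{(N)}$ be the ordered entries. Let $U_i$ be the survival function of $Z$ evaluated at $Z_{(i)}$, and set $U_0=0$. Then $U_1,\dots,U_N$ are uniform order statistics.

If $M=\nu$, the active ranks are $K-\nu+1,\dots,K$, and the survival function at $W$ is at least $U_{K-\nu}$. On $\mathcal G$, equation (1) and the density bound in Lemma 5(c) therefore imply
$$(1-\zeta)\kappa\theta N\le\sum_{i=K-\nu+1}^K(U_i-U_{K-\nu}).$$
For fixed $\nu$, the right-hand side is distributed as $\sum_{i=1}^\nu iE_i\big/\sum_{i=1}^{N+1}E_i$ with independent standard exponential variables $E_i$. The denominator is below $(1-\zeta)N$ with probability at most $e^{-cN}$. Hence
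$$\Pr[M=\nu,\ \mathcal G]\le\Pr\Big[\sum_{i=1}^\nu iE_i\ge A\Big]+e^{-cN}.\tag{7}$$

Put $\gamma=1-e^{-J'}$. Comparing a sum with an integral gives
$$-\sum_{i=1}^\nu\log\Big(1-\frac{\gamma i}\nu\Big)\le J'-\nu\int_0^1\log(1-\gamma x)\,\mathrm dx=J'+\nu\Big(1+J'-\frac{J'}\gamma\Big).$$
We apply the Chernoff bound with parameter $\gamma/\nu$ and use $J'-\gamma=\Gamma(J')$ to obtain
$$e^{-J'(\nu-1)}\Pr\Big[\sum_{i=1}^\nu iE_i\ge A\Big]\le\exp\Big(2J'-\frac{\gamma A}\nu-\frac{\nu\Gamma(J')}\gamma\Big)\le\exp\Big(2J'-2\sqrt{A\Gamma(J')}\Big).\tag{8}$$

*Step 3: the union bound.* For small $\zeta$, we have $2\sqrt{A\Gamma(J')}\ge(1+\delta/2)H$. Combining (6)–(8) and summing over $\nu\le N$ yields
$$\Pr[\bar y(\tau)\ge b]\le e^{-(1+\delta/2-o(1))H}$$
uniformly in $S,T,\tau$.

If (2) fails, Lemma 2(c) gives $\int_0^1\bar y(\tau)\,\mathrm d\tau>b+\beta v_t$. Since $\bar y\le Bt$ and $b>0$, the set $\{\tau:\bar y(\tau)\ge b\}$ then has measure at least $\beta v_t/(Bt)\ge c/\sqrt n$. By Fubini's theorem and Markov's inequality, (2) fails with probability at most $e^{-(1+\delta/2-o(1))H}$.

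There are at most $ke^H$ sets $S$ and, for small $\eta$, at most $e^{\delta H/4}$ sets $T$. A union bound and Lemma 4 complete the proof. □

## EC.3 Proofs of the Lower Bounds

We first change the sampling distribution so that a prescribed set $S$ causes a violation. We then show that a typical data set is close to one with such a violation.

The transfer combines a truncated second moment of likelihood ratios (Ingster and Suslina, 2003) with concentration of measure, an idea due to Frieze (1990). Concentration can only compensate for a second moment of size $e^{o(Nw^2)}$, where $w$ is the order of the fraction of affected samples. The correlation between different sets $S$ can be too strong for this, so we cancel its leading term. This step is in the spirit of the weighting method of Achlioptas and Peres (2004).

Fix $j$, let $T$ consist of the last $j$ customers, and write $Y=X_T$. Let $\mathcal S$ be the family of all subsets of $V'=V_C\setminus T$ of size $s$, where $s\to\infty$ and $s\le0.9n$. Fix a bounded Borel function $g:\mathbb R\times[-jB,jB]\to\mathbb R$ with bounded support and $\inf g>-1$. Define
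$$D=\mathbb E\int\Psi(g(x,Y))\,\mathrm dx,\qquad\Psi(x)=(1+x)\log(1+x)-x.$$
For a location $a\in\mathbb R$ and a width $u\ge1$ with $w=u/\sqrt s\to0$, let
$$g_S=g\Big(\frac{X_S-a}u,\,Y\Big).$$
The correction term is $\bar g=w\,\chi(Y)\,\psi(\bar X)$, where
$$\alpha=\frac s{|V'|},\qquad\bar X=\frac{\sqrt s}{|V'|}X_{V'},\qquad\chi(y)=\int g(x,y)\,\mathrm dx,\qquad\psi(x)=\frac1{\sqrt{1-\alpha}}\,\varphi\Big(\frac{z-x}{\sqrt{1-\alpha}}\Big).$$
Set $h_S=g_S-\bar g-\mathbb E[g_S-\bar g]$. By Lemma 1(a), uniformly in $a$,
$$\Pr[g_S\ne0]=O(w),\qquad\sup|h_S-g_S|=O(w).\tag{9}$$
For large $n$, the function $1+h_S$ is thus the density of a distribution $\mathbb Q_S$ with respect to the true noise distribution. A *data set* is a list of $N$ points of $[-B,B]^n$.

**Lemma 6** (Transfer)**.** *In this setting, assume that $D>0$, $a/\sqrt s\to z$, $Nw^2\to\infty$ and*
$$Nw\kappa D\le(1-\delta')\log\binom ns$$
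*for a constant $\delta'\in(0,1)$. Let $\mathcal E_S$, $S\in\mathcal S$, be events with $\min_S\mathbb Q_S^N(\mathcal E_S)\to1$. Then w.h.p. the observed data set can be turned into a member of $\bigcup_S\mathcal E_S$ by changing $o(Nw)$ samples.*

**Proof of Lemma 6.** Since $s\le0.9n$, we have $\log|\mathcal S|=\log\binom ns-O(1)\asymp s\log(en/s)$. We may assume that $\alpha$ converges.

*Step 1: first moment.* Let $L_S$ be the product of $1+h_S$ over the $N$ samples. By (9) and Lemma 1(a), under $\mathbb Q_S^N$ the variable $\log L_S$ has mean
$$N\,\mathbb E\Psi(h_S)=N\big(\mathbb E\Psi(g_S)+O(w^2)\big)=Nw(\kappa D+o(1))$$
and variance $O(Nw)$. By Chebyshev's inequality, $\mathcal E'_S=\mathcal E_S\cap\{L_S\le|\mathcal S|^{1-\delta'/2}\}$ satisfies $\min_S\mathbb Q^N_S(\mathcal E'_S)\to1$. Hence
$$\bar L=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}L_S\mathbf 1_{\mathcal E'_S}\qquad\text{satisfies}\qquad\mathbb E\bar L\to1.$$

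*Step 2: unusual overlaps.* We expand $\mathbb E\bar L^2$ as an average over pairs $S,S'$ and write $d=|S\setminus S'|$. For each $S$, at most $(en/(ws))^{2ws}=|\mathcal S|^{o(1)}$ sets $S'$ have $d\le ws$. By the truncation, these pairs contribute at most $|\mathcal S|^{-\delta'/2+o(1)}=o(1)$.

For the other pairs, we use $\mathbb E[L_SL_{S'}]=(1+\mathbb E[h_Sh_{S'}])^N$. Conditioning on all noise outside $S'\setminus S$ gives $\mathbb E|g_Sg_{S'}|\le Cw\,u/\sqrt d\le Cw^{3/2}$. By (9),
$$\mathbb E[L_SL_{S'}]\le e^{CNw^{3/2}}=|\mathcal S|^{o(1)}.$$

Fix $\eta>0$. Hoeffding's (1963) relative entropy bound for sampling without replacement shows that the fraction of pairs with $\big||S\cap S'|/s-\alpha\big|>\eta$ is at most
$$2e^{-c(\eta)s\log(e/\alpha)}\le2|\mathcal S|^{-c(\eta)}.$$
These pairs also contribute $o(1)$, and this remains true if $\eta\to0$ slowly enough.

*Step 3: typical overlaps.* Suppose that $|S\cap S'|/s=\alpha+o(1)$, and let $U=X_{S\cap S'}/\sqrt s$. Given $U$ and $Y$, the variables $g_S$ and $g_{S'}$ are independent. By Lemma 1(a), each has conditional mean
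$$\int g(x,Y)\,f_d(a+ux-\sqrt sU)\,u\,\mathrm dx=w\big(\chi(Y)\psi(U)+o(1)\big),$$
with a uniform error term. Let $\mathcal N$ be a standard normal variable. Both $U$ and $\bar X$ are asymptotically distributed as $\sqrt\alpha\,\mathcal N$. Therefore $\mathbb E[g_Sg_{S'}]$ and $\mathbb E[\bar g^2]$ both equal
$$w^2\Big(\mathbb E[\chi(Y)^2]\ \mathbb E\big[\psi(\sqrt\alpha\,\mathcal N)^2\big]+o(1)\Big).$$

On the event $g_S\ne0$, we have $\bar X=\alpha z+o(1)+\sqrt sX_{V'\setminus S}/|V'|$. The last term is independent of $(X_S,Y)$ and asymptotically normal with variance $\alpha(1-\alpha)$. Thus
$$\mathbb E[g_S\bar g]=w^2\Big(\mathbb E[\chi(Y)^2]\ \kappa\,\mathbb E\big[\psi\big(\alpha z+\sqrt{\alpha(1-\alpha)}\,\mathcal N\big)\big]+o(1)\Big).$$
The factors multiplying $\mathbb E[\chi(Y)^2]$ in the last two displays coincide. Each is the density at $(z,z)$ of a standard bivariate normal vector with correlation $\alpha$. As $g_S$ and $g_{S'}$ have the same mean, it follows that
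$$\mathbb E[h_Sh_{S'}]\le\mathbb E[(g_S-\bar g)(g_{S'}-\bar g)]=o(w^2).$$
Together with Step 2, this gives $\mathbb E\bar L^2\le e^{o(Nw^2)}$.

*Step 4: concentration.* Let $\mathcal E=\bigcup_S\mathcal E_S$. The Cauchy-Schwarz inequality gives
$$\Pr[\mathcal E]\ge(\mathbb E\bar L)^2/\mathbb E\bar L^2\ge e^{-o(Nw^2)}.$$
Let $\Delta$ be the least number of samples that must be changed to reach $\mathcal E$. A single sample affects $\Delta$ by at most one. The inequality of McDiarmid (1989) therefore bounds the probability of a deviation of $\Delta$ from its mean by at least $r$, in either given direction, by $e^{-2r^2/N}$.

The lower tail gives $\Pr[\mathcal E]\le e^{-2(\mathbb E\Delta)^2/N}$, so $\mathbb E\Delta=o(Nw)$. Markov's inequality completes the proof. □

**Proof of Proposition 2.** Let $s^\star$ attain the maximum in $G$. The bound $G\ge\sqrt{k/3}\,H$ gives $s^\star\ge k/3$. Moreover, $s^\star\le0.9n$ for large $n$, because sizes above $0.9n$ yield at most $0.33n^{3/2}$, whereas $\lfloor n/2\rfloor$ yields more than $0.48n^{3/2}$.

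Set $s=\min\{s^\star,\lfloor N^{4/5}\rfloor\}$ and $u=1$, so that $w=1/\sqrt s$. Then $s\to\infty$, $Nw^2\to\infty$ and, for large $n$,
$$Nw\kappa I\le(1-\delta)\log\binom ns.$$
For $s=s^\star$, this is the hypothesis. Otherwise, it follows from $N=o(s^{3/2})$.

Choose $j$ with $I_j=I$. For constants $b>v_j$ and $\lambda>0$, put $e_\pm=\mathbb E[\pm(Y-b)]_+$ and
$$1+g(x,y)=\begin{cases}\lambda&\text{if }x\le0<x+y-b,\\1/\lambda&\text{if }x+y-b\le0<x,\\1&\text{otherwise.}\end{cases}$$
Then $D=e_+\Psi(\lambda-1)+e_-\Psi(1/\lambda-1)$. At $b=v_j$ and $\lambda=\sqrt{e_-/e_+}$, this expression equals $I_j$. By continuity, we can fix $b>v_j$ and $\lambda>\sqrt{e_-/e_+}$ so that $D>0$ and $Nw\kappa D\le(1-\delta/2)\log\binom ns$.

Let $p_1=\mathbb Q_S[X_S>a]$ and $p_2=\mathbb Q_S[X_S+Y>a+b]$. These probabilities do not depend on $S$, are continuous in $a$, and equal $\Pr[X_S>a]+O(w)$ uniformly in $a$. We can thus choose $a$ with $(p_1+p_2)/2=\epsilon$, and this choice satisfies $a/\sqrt s\to z$. By (9) and Lemma 1(a),
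$$p_2-p_1=(\gamma+o(1))w,\qquad\gamma=\kappa(\lambda e_+-e_-/\lambda)>0.$$

Let $\mathcal E_S$ be the event that
$$F_{\boldsymbol X_S}(a)\le\epsilon-\gamma w/3\qquad\text{and}\qquad F_{\boldsymbol X_{S\cup T}}(a+b)\ge\epsilon+\gamma w/3.$$
Since $Nw^2\to\infty$, Chebyshev's inequality gives $\mathbb Q_S^N(\mathcal E_S)\to1$. By Lemma 6, w.h.p. some $S\in\mathcal S$ satisfies both inequalities with $\gamma w/4$ in place of $\gamma w/3$.

Lemma 2(a) now yields $\rho(S\cup T)>a+b$ and $\rho(S)\le a+4\theta s/\gamma=a+o(1)$. For the fixed set $T$, the law of large numbers and Lemma 2(a) give $\rho(T)\to v_j$ in probability. The claim follows with $b'=(v_j+b)/2$ and $a'=a+b-b'$. □

**Proof of Proposition 4.** Suppose first that $N\theta$ is bounded. Then $N=o(k)$, and $k'=\lceil N^{4/5}\rceil$ satisfies $k'\le k$, $\theta k'\to0$ and $N=o(k'^{3/2})$. By Proposition 2, (S$_{k'}$) fails w.h.p., and so does (S$_k$). We may therefore assume $N\theta\to\infty$.

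*Step 1: the changed distribution.* Let $s=\min\{k,\lfloor n/2\rfloor\}$, so that $\log\binom ns=H$. For $\lambda>\lambda_j$, define
$$\sigma(y)=\frac{e^{\lambda y}}{\mathbb Ee^{\lambda Y}},\qquad b=\mathbb E[Y\sigma(Y)]>v_j,\qquad J'=\mathbb E[\sigma(Y)\log\sigma(Y)].$$
As $\lambda\downarrow\lambda_j$, we have $J'\to J_j$. We can thus fix $j$ and $\lambda$ so that $(1-\delta)\sqrt{\Gamma(J')/\Gamma(J)}\le1-\delta/2$.

Set $1+g(x,y)=e^{-J'x}\sigma(y)$ for $x\in[0,1]$, and $g=0$ elsewhere. Then
$$D=\int_0^1\big(J'(1-x)e^{-J'x}+1-e^{-J'x}\big)\,\mathrm dx=\frac{2\Gamma(J')}{J'}.$$
Choose $w=J'\sqrt{\theta/(\kappa\Gamma(J'))}$ and $u=w\sqrt s$. We have $w\to0$, $u\to\infty$, $Nw^2\to\infty$ and
$$Nw\kappa D=2N\sqrt{\theta\kappa\Gamma(J')}\le(1-\delta/2)H.$$
As in the previous proof, we choose $a$ with $\mathbb Q_S[X_S>a]=\epsilon$, and then $a/\sqrt s\to z$.

*Step 2: transfer.* Let $\Pi$ be the continuous function with $\Pi(0)=0$ whose derivative is $e^{-J'x}$ on $(0,1)$ and one outside $[0,1]$. By (9), Lemma 1(a) and Chebyshev's inequality, the following holds with $\mathbb Q_S^N$-probability tending to one:
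$$\epsilon-F_{\boldsymbol X_S}(a+ux)=\kappa w\big(\Pi(x)+o(1)\big)\qquad\text{for all }x\in[-1,2],\tag{10}$$
$$\frac1N\sum_{\ell:\ a<(\boldsymbol X_S)_\ell\le a+u}(\boldsymbol X_T)_\ell=\kappa w\big(b\,\Pi(1)+o(1)\big).\tag{11}$$
Uniformity in (10) follows from pointwise convergence and monotonicity. Let $\mathcal E_S$ be the event that (10) and (11) hold with a tolerance that tends to zero slowly enough. Changing $o(Nw)$ samples alters both left-hand sides by $o(w)$. By Lemma 6, w.h.p. the observed data satisfy (10) and (11) for some $S\in\mathcal S$.

*Step 3: the violation.* Fix this $S$, and let $\boldsymbol Z=\boldsymbol X_S+\tau\boldsymbol X_T$. All estimates below are uniform in $\tau\in[0,1]$. The entries of $\boldsymbol X_T$ are bounded by $jB=o(u)$, so (10) also holds for $\boldsymbol Z$ on $[-1/2,3/2]$. Hence the $K$-th largest entry of $\boldsymbol Z$ is $a+o(u)$, and for $x\in[0,3/2]$,
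$$\int_{-\infty}^{a+ux}[\epsilon-F_{\boldsymbol Z}(r)]_+\,\mathrm dr=\kappa wu\Big(\int_0^x\Pi(y)\,\mathrm dy+o(1)\Big).$$
Our choice of $w$ gives $\kappa wu\int_0^1\Pi(y)\,\mathrm dy=\kappa w^2\sqrt s\,\Gamma(J')/J'^2=\theta\sqrt s$. By (1), it follows that $W(\boldsymbol Z,\theta\sqrt s)=a+u+o(u)$.

By (10), the active samples of $\boldsymbol Z$ therefore agree with the samples in (11), up to $o(Nw)$ exceptions. The weighted average of $\boldsymbol X_T$ over them is thus $b+o(1)$. Parts (b) and (c) of Lemma 2 give
$$\rho(S\cup T)\ge W(\boldsymbol X_S+\boldsymbol X_T,\theta\sqrt s)=\rho(S)+b+o(1).$$
Since $\rho(T)\to v_j<b$ in probability, (S$_k$) fails w.h.p. □

## EC.4 Proofs of the Main Results

**Proof of Theorem 1.** Part (i) follows from Propositions 1 and 3, and part (ii) from Propositions 2 and 4.

For part (iii), part (ii) allows us to assume that $\theta k$ is bounded. Let $k'=\lceil\eta k\rceil$, where $\eta\to0$ so slowly that $k'\to\infty$ and $N=o(\eta^{3/2}N_{\mathrm E})$. The threshold $N_{\mathrm E}$ for $k'$ is at least $c\eta^{3/2}$ times that for $k$, and $\theta k'\to0$. By Proposition 2, (S$_{k'}$) fails w.h.p., and so does (S$_k$). □

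**Proof of Corollary 1.** For part (i), assume (S$_k$) and the conclusion of Lemma 3 with $L=2$. Neither event depends on the instance. Every set of $k+1$ customers has a positive safety margin. By monotonicity of WC, a feasible route of a $k$-limited instance thus has at most $k$ customers.

The rest of the argument follows Ghosal and Wiesemann (2020, Theorem 1). Suppose that $S$ meets $r$ routes of a feasible route set. At least $r$ arcs enter $S$, while monotonicity and (S$_k$) give $\mathrm{WC}(S)\le rQ$. Hence all RCIs hold. Conversely, $d_{\mathcal P}\ge1$ excludes cycles that avoid the depot, so a solution of 2VF($\mathcal P$) consists of $m$ routes. The RCI of each route $R$ gives $\mathrm{WC}(R)\le Q$.

For part (ii), take $j,s,a',b'$ from Proposition 2, and set $\mu_0=a'+b'+B+1$. Let $Q=s\mu_0+a'$ and $m=n-s-j+2$. The customers in $T$ receive mean $(Q-b')/j$, and all others receive mean $\mu_0$. For large $n$, all means are at least $\mu_0$, so the instance is $k$-limited.

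Take the set $S$ from Proposition 2. Serve $S$ and $T$ on one route each, and serve every other customer alone. This route set is feasible, and two of its arcs enter $S\cup T$. However, $\mathrm{WC}(S\cup T)>2Q$, so $d_{\mathcal P}(S\cup T)\ge3$. □

**Proof of Corollary 2.** We have $N/N_{\mathrm W}=\sqrt{\theta/\theta^\star}$, so the first claim follows from Proposition 3. For the second, we use Proposition 4 if $\theta k\to\infty$. If $\theta k$ is bounded, then $N^\star\asymp N_{\mathrm E}$, and Theorem 1(iii) applies. □
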